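# A Short Proof of the Maximal Critical Traffic Theorem for Security Rating Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Zhang and van der Schaar designed rating systems that induce autonomous systems (ASs) to filter their outbound traffic under imperfect monitoring. Their main theorem says that recommending filtering to every AS is optimal under two hypotheses: the network has the "Maximal Critical Traffic (MCT)" property, and full deployment can be enforced with an efficiency loss small enough for each AS's filter to be worth its cost. This paper gives a shorter, self-contained proof of that theorem with no added hypothesis. The original proof optimizes the rating protocol for each set of deploying ASs and then compares the optima. We keep the protocol fixed. Under MCT, a protocol that enforces deployment on some nonempty set also enforces it on the whole network, and the theorem follows by comparing costs one sender at a time. Under the same bound on the loss, but without MCT, this comparison also proves that their Iterative Deletion algorithm is correct. The argument never needs the optimal protocol, so it extends to any finite number of ratings under the corresponding hypotheses.**

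***Index Terms*—Security investment, rating systems, repeated games, imperfect monitoring, network cores.**

## I. Introduction

An autonomous system (AS) that filters its outbound traffic pays for a service that only its neighbors enjoy. Xu, Zhang and van der Schaar [1] proposed to sustain such filtering through ratings. A Rating Agency (RA) asks a set of ASs to filter and monitors compliance with some error. An AS that appears to disobey receives less thoroughly filtered traffic in the next period. Obedient ASs are sometimes punished by mistake, so the RA may prefer to exempt the ASs that are hardest to motivate and use a milder punishment.

The main theorem of [1], its Theorem 4, says when exemptions cannot help. The *critical traffic* of a set of ASs is the least traffic that a member receives from within the set. Suppose that no subset has larger critical traffic than the whole collection, which is the MCT property. Suppose also that full deployment is enforceable with a small enough efficiency loss (Assumption 1 below). Then full deployment is optimal.

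The proof in [1] has three stages. It derives the incentive constraints from a value recursion and the one-shot deviation principle. It then solves the design problem for every set of deploying ASs. Finally, it subtracts the optimal costs of two nested sets and determines the sign of the difference, which requires tracking how a constrained minimum over the assessment period varies with the set. We replace these stages by the following observations.

**Separable Incentives**: An action affects the current deployment cost and the next rating, and nothing later. Linearity of expectation therefore handles all deviations at once.

**Reuse of the Protocol**: The incentive constraint involves the deploying set only through its critical traffic. Under MCT, any protocol that works for a nonempty set therefore works unchanged for everybody. Hence exemptions cannot make the filtered traffic any cleaner. Once each recovery cost is charged to the sender of the traffic, full deployment is cheapest for every sender separately.

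Section II states the model. Section III derives the incentive constraint and evaluates one trial protocol. Section IV (A) completes the proof of the main theorem, and the remainder of Section IV applies the same comparison to related results. Section V gives an example, Section VI reviews earlier work, and Section VII concludes.

## II. System Model

### *A. The security investment game*

The model is that of [1]. The ASs form a set $\mathcal N=\{1,\dots,N\}$. AS $i$ sends traffic to AS $j$ at rate $\lambda_{i,j}\ge 0$, with $\lambda_{i,i}=0$. The rates need not be symmetric. Write $\mu_i=\sum_j\lambda_{i,j}$ for the traffic that $i$ sends, and $\nu_i(P)=\sum_{k\in P}\lambda_{k,i}$ for the traffic that it receives from a set $P$.

**Definition 1**: The *critical traffic* of a nonempty set $P\subseteq\mathcal N$ is $\underline\nu(P)=\min_{i\in P}\nu_i(P)$.

In each period of length $T>0$, every AS decides whether to deploy outbound traffic control (OTC), at cost $c>0$ per unit time. Unfiltered traffic carries malware with probability $\overline p$. OTC can bring this probability to any value in $[\underline p,\overline p]$. Each infected unit of traffic costs its receiver 1. Costs are discounted by $\delta=e^{-\beta T}$ per period, where $\beta>0$.

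### *B. The rating system*

The RA recommends OTC to the ASs in a set $P$ and recommends no OTC to the others. The choice $P=\mathcal N$ is the *full deployment strategy* (FDS). The RA also chooses a *protocol*

$$\pi=(T,p_0,p_1),\qquad \underline p\le p_1\le p_0\le\overline p .$$

Every AS has a rating $\theta\in\{0,1\}$. A deploying AS filters the traffic bound for a receiver rated $\theta$ down to malware probability $p_\theta$. As in [1], the only strategic choice is whether to deploy.

After each period, the RA obtains a signal of whether each AS obeyed its recommendation. Whatever has happened before, the signal is wrong with probability $\epsilon=\epsilon(T)\le 1/2$. The next rating is 1 if the signal indicates obedience and 0 otherwise. Apart from $\epsilon\le1/2$, we do not need Assumptions 1 and 2 of [1].

If the other ASs obey, an AS $i$ with rating $\theta$ and deployment action $a\in\{0,1\}$ thus has the period cost

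$$T\big[\,p_\theta\,\nu_i(P)+\overline p\,\nu_i(\mathcal N\setminus P)+ca\,\big].$$

The design $(P,\pi)$ is *incentive-compatible* (IC) if no AS can lower its expected discounted cost, after any history, by a unilateral change of strategy.

### *C. The design problem*

When all ASs obey, each has rating 0 with probability $\epsilon$ in every period after the first. Filtered traffic then carries malware with probability

$$q(\pi)=p_1+\epsilon\,(p_0-p_1),$$

which does not depend on $P$. Grouping the recovery costs by sender, the overall security cost per unit time is

$$J(P,\pi)=\sum_{i\in P}\big(q(\pi)\mu_i+c\big)+\sum_{i\notin P}\overline p\,\mu_i . \tag{1}$$

The RA minimizes (1) over IC designs. Let $J^*(P)$ be the infimum of $J(P,\pi)$ over the protocols that make $(P,\pi)$ IC, with $J^*(P)=\infty$ if there are none. A set $P$ is *optimal* if it minimizes $J^*$. Using infima spares us the assumption that a best period exists.

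## III. Incentives for a Fixed Strategy

### *A. The IC constraint*

**Proposition 1**: A design $(P,\pi)$ is IC if and only if $P=\varnothing$ or

$$\delta(1-2\epsilon)(p_0-p_1)\,\underline\nu(P)\ge c. \tag{2}$$

**Proof**: Start from any history. Let AS $i$ use any strategy while the others obey, and let $d_t$ be the probability that it disobeys $t$ periods from now. Its rating one period later is 0 with probability $\epsilon+(1-2\epsilon)d_t$. Compared with permanent obedience, its expected discounted cost therefore rises by

$$T\,\big[\,\delta(1-2\epsilon)(p_0-p_1)\,\nu_i(P)\mp c\,\big]\sum_{t\ge0}\delta^t d_t ,$$

with $-c$ if $i\in P$ and $+c$ if $i\notin P$. This is nonnegative for all strategies exactly when the bracket is nonnegative. The bracket is positive for $i\notin P$, and it is nonnegative for all $i\in P$ exactly when $P=\varnothing$ or (2) holds. □

### *B. A trial protocol*

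Call $T$ *admissible* if it is the period of some IC design with $P=\mathcal N$. Suppose that such a period exists, and define

$$q^*=\inf\{q(\pi):(\mathcal N,\pi)\text{ is IC}\},\qquad\text{so that}\qquad J^*(\mathcal N)=\sum_{i\in\mathcal N}(q^*\mu_i+c).$$

The hypotheses of [1] are phrased in terms of the *efficiency loss factor* and its least value,

$$g(T)=\frac{e^{\beta T}\epsilon(T)}{1-2\epsilon(T)},\qquad g^*=\inf\{g(T):T\text{ is admissible}\}.$$

One substitution relates $g^*$ to $q^*$. Take an IC design with $P=\mathcal N$ and period $T$. Shrink the gap $p_0-p_1$ to the value $\gamma$ that makes (2) an equality. Since $\gamma\le\overline p-\underline p$, the triple $(T,\underline p+\gamma,\underline p)$ is a protocol. It satisfies (2) and has $q=\underline p+\epsilon\gamma=\underline p+c\,g(T)/\underline\nu(\mathcal N)$. Hence

$$q^*\le\underline p+\frac{c\,g^*}{\underline\nu(\mathcal N)}. \tag{3}$$

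## IV. Optimal Recommended Strategy

### *A. Full deployment under the MCT property*

**Definition 2**: The collection has the *MCT property* if $\underline\nu(P)\le\underline\nu(\mathcal N)$ for every nonempty $P\subseteq\mathcal N$.

**Assumption 1**: An admissible period exists, and for every $i\in\mathcal N$,

$$\frac{c\,g^*}{\underline\nu(\mathcal N)}\,\mu_i\le(\overline p-\underline p)\mu_i-c .$$

This is Assumption 3 of [1], rearranged. The existence of an admissible period is implicit there, since $g^*$ is otherwise undefined. By (3), the assumption gives

$$q^*\mu_i+c\le\overline p\,\mu_i\qquad\text{for all } i\in\mathcal N. \tag{4}$$

**Theorem 1** (Theorem 4 of [1]): Suppose that Assumption 1 and the MCT property hold. Then the FDS is optimal.

**Proof**: Let $(P,\pi)$ be IC. If $P\ne\varnothing$, then by MCT, inequality (2) remains true with $\mathcal N$ in place of $P$. So $(\mathcal N,\pi)$ is IC, and $q(\pi)\ge q^*$. The term of each $i\in P$ in (1) is therefore at least $q^*\mu_i+c$. By (4), so is the term of each $i\notin P$. Summing gives $J(P,\pi)\ge J^*(\mathcal N)$. □

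This completes the proof of the main theorem. No optimal protocol was determined, either for $\mathcal N$ or for any subset.

### *B. Full deployment under small monitoring errors*

The other sufficient condition in [1] does not involve MCT. It can also be read off from (1).

**Theorem 2** (Theorem 3 of [1]): The FDS is optimal if an admissible period exists and

$$g^*\le\frac{(\overline p-\underline p)\min_i\mu_i-c}{\sum_i\mu_i}\cdot\frac{\underline\nu(\mathcal N)}{c}.$$

**Proof**: Put $\ell=(q^*-\underline p)\sum_j\mu_j\ge0$. By (3) and the hypothesis, $\overline p\mu_i\ge\underline p\mu_i+c+\ell$ for every $i$. Thus every term of (1) is at least $\underline p\mu_i+c$, and the term of any $i\notin P$ exceeds this bound by at least $\ell$. For $P\neq\mathcal N$ we obtain $J(P,\pi)\ge\sum_i(\underline p\mu_i+c)+\ell=J^*(\mathcal N)$. □

### *C. The Iterative Deletion algorithm*

For general networks, [1] proposes the *Iterative Deletion* (ID) algorithm. It starts from $P_0=\mathcal N$ and forms

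$$P_{k+1}=\{i\in P_k:\nu_i(P_k)>\underline\nu(P_k)\}$$

until no AS remains. Its *candidates* are $\mathcal N$ and the nonempty sets $P_k$ with $\underline\nu(P_k)>\underline\nu(\mathcal N)$. It returns a candidate with the least $J^*$. (We follow the description in the text of [1]: a deletion occurs in every iteration, and each candidate is optimized subject to its own IC constraint.)

**Theorem 3** (Theorem 5 of [1]): If Assumption 1 holds, the ID algorithm returns an optimal set after at most $N$ iterations.

**Proof**: Each iteration deletes at least one AS. It remains to show that every IC design $(P,\pi)$ costs at least $J^*(Q)$ for some candidate $Q$. If $P=\varnothing$ or $q(\pi)\ge q^*$, then every term of (1) is at least $q^*\mu_i+c$, as in Theorem 1, and we take $Q=\mathcal N$.

Otherwise, let $Q$ be the last set $P_k$ that contains $P$. Some $i\in P$ is deleted from $Q$, so

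$$\underline\nu(Q)=\nu_i(Q)\ge\nu_i(P)\ge\underline\nu(P).$$

By (2), $(Q,\pi)$ is IC. However, $(\mathcal N,\pi)$ is not IC, because $q(\pi)<q^*$. Hence $\underline\nu(Q)>\underline\nu(\mathcal N)$, and $Q$ is a candidate. By (4), $q(\pi)\mu_j+c\le\overline p\mu_j$ for every $j$, so enlarging $P$ to $Q$ raises no term of (1). Thus $J(P,\pi)\ge J(Q,\pi)\ge J^*(Q)$. □

To run the algorithm, one also needs the value of $J^*$ at each candidate. The substitution in Section III (B) applies to any IC design with $P\neq\varnothing$. It never raises $q$, because $p_1+\epsilon(p_0-p_1)\ge\underline p+\epsilon\gamma$. Therefore $J^*(P)$ is given by (1) with $q(\pi)$ replaced by

$$\underline p+\frac{c}{\underline\nu(P)}\,\inf\big\{g(T):e^{-\beta T}(1-2\epsilon(T))(\overline p-\underline p)\,\underline\nu(P)\ge c\big\}. \tag{5}$$

If a period $T$ attains this infimum, then $(T,\underline p+\gamma,\underline p)$ is an optimal protocol for $P$. These are the parameters found in Theorem 2 of [1]. None of the proofs above uses (5).

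### *D. Beyond binary ratings*

Because the proof of Theorem 1 does not compute an optimum, it also applies where no formula like (5) is at hand. Let a *general protocol* consist of a period $T$, a finite rating set with a common initial rating, a malware probability $p_\theta\in[\underline p,\overline p]$ for each rating, and two transition matrices on the ratings. One matrix is applied after obedience and the other after disobedience, with independent draws across ASs and periods.

Let $q(\pi)$ be the long-run average of the expectation of $p_\theta$ for an obedient AS. This average exists because the rating follows a finite Markov chain. Formula (1) is unchanged.

**Theorem 4**: Let the RA choose from a fixed family of general protocols, at least one of which makes the FDS IC. Define $q^*$ and $J^*$ over this family. If (4) and the MCT property hold, then the FDS is optimal.

**Proof**: Let $(P,\pi)$ be IC with $P\ne\varnothing$. We show that $(\mathcal N,\pi)$ is IC, after which the proof of Theorem 1 applies.

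When the others obey, an AS's cost depends only on its own actions and ratings, and its other observations serve only as randomization. Consider any plan for when to disobey, starting from any reachable rating. Let $D$ be the expected discounted number of disobedient periods. Let $L$ be the resulting increase in the expected discounted sum of $p_\theta$. Neither number depends on $P$ or on which AS uses the plan.

For $i\in P$, the plan raises the cost by $T(L\nu_i(P)-cD)$, so $L\,\underline\nu(P)\ge cD$. If $D=0$, the plan is almost surely obedience. If $D>0$, then $L>0$, and MCT gives $L\,\nu_j(\mathcal N)\ge L\,\underline\nu(P)\ge cD$ for every $j\in\mathcal N$. So no AS gains from the plan under the FDS. □

## V. Illustrative Results

The following example shows that Assumption 1 cannot be dropped from Theorem 1. Take three ASs with $\lambda_{1,2}=\lambda_{2,1}=\lambda_{1,3}=1$ and $\lambda_{3,1}=x\in(0,1]$, and no other traffic. Every set containing AS 2 or AS 3 has critical traffic at most 1, while $\underline\nu(\{1\})=0$ and $\underline\nu(\mathcal N)=1$. So MCT holds.

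Since $\underline\nu(\{1,2\})=1$ as well, the same protocols are IC for $\{1,2\}$ and for $\mathcal N$. Whenever such protocols exist,

$$J^*(\{1,2\})-J^*(\mathcal N)=(\overline p-q^*)\,x-c .$$

By (5), inequality (3) is an equality. Because $\min_i\mu_i=x$, Assumption 1 holds exactly when this difference is nonnegative. For these networks, it is therefore necessary as well as sufficient for the FDS to be optimal.

For instance, let $\overline p=0.3$, $\underline p=0.05$, $c=0.05$, $\beta=0.2$ and $\epsilon(T)=0.1/(T+0.2)$. Then $g(T)=0.1\,e^{0.2T}/T$ is least at $T=5$, which is admissible. Thus $q^*=0.05+0.001e$, and the FDS is optimal if and only if $x\ge0.05/(0.25-0.001e)\approx0.2022$.

## VI. Related Works

The closest work is [1], which contains the only earlier proof of Theorem 1 that we know. The model, the MCT property, the ID algorithm and the statements of Theorems 1–3 are due to its authors. So are formulas (1), (2) and (5) and the protocol with a binding constraint, all of which are rederived above. They also remark, without details, that more rating levels can be accommodated. Our proof of Theorem 2 is their estimate with different bookkeeping. Our contribution is the route to Theorems 1 and 3, and its extension in Theorem 4. Table 1 compares the two proofs of the main theorem.

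| Step | Proof in [1] | This paper |
|---|---|---|
| *IC constraint* | value recursion and one-shot deviation principle [2] | linearity of expectation |
| *Protocol design* | optimized for every set (its Theorem 2) | one trial protocol, for $\mathcal N$ only |
| *Dependence of the least loss factor on the set* | monotonicity used twice | not needed |
| *Cost comparison* | three-term difference of two optima (its Proposition 2) | one inequality per sender |

Table 1. Ingredients of the two proofs of Theorem 1.

Two other strands of literature are relevant. The first concerns repeated games with noisy signals. Abreu, Milgrom and Pearce [3] studied the cost of mistaken punishments and the role of the period length. Dellarocas [4] analyzed binary reputation mechanisms, including ones that keep only the latest report. Xu, Song and van der Schaar [5] later designed distributed multi-level rating protocols for a different network game.

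The second strand concerns cores of graphs. Repeated deletion of a vertex of least degree is classical; see Matula and Beck [6] and Seidman [7]. Batagelj and Zaveršnik [8] extended it to monotone vertex functions, including weighted degrees. In that language, MCT says that the whole network is its own innermost core for the weighted in-degree. The choice of $Q$ in Theorem 3 is the standard argument of this literature, and [1] uses it too. Cores also describe equilibrium participation in the network game of Gagnon and Goyal [9]. Our reuse of a protocol rests on the same kind of threshold structure.

## VII. Conclusions

Under MCT, every protocol that enforces deployment on a nonempty set also enforces full deployment. If, in addition, each AS's filter is worth its cost at the best quality enforceable under full deployment, a comparison of costs sender by sender shows that full deployment is optimal. This proves the main theorem of [1] under its original hypotheses without solving any of the underlying design problems. The argument relies on filtering qualities that depend only on the receiver's rating. We have not considered protocols tailored to individual receivers.
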